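# An Elementary Convergence Proof for TD-Learning with Differential Eligibility Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short, self-contained proof of the theorem of Melo (2011) that TD-$Q(\lambda)$ with *differential eligibility vectors* (DEV) converges with probability 1 (w.p.1). We divide time into blocks of nearly equal total step-size. A variance computation shows that the coefficients of the algorithm average out over these blocks, and a scalar recursion then gives convergence. The proof uses no differential equation, Poisson equation, martingale theorem or result from stochastic approximation. It covers the whole statement, including general state spaces, non-uniform geometric ergodicity and non-monotone step-sizes.

## 1 Introduction

Convergence proofs for temporal-difference (TD) learning with linear function approximation fall mostly into two families. Those in the first family compare the algorithm with an *ordinary differential equation* (o.d.e.). The comparison is justified through Poisson equations, martingales and stopping times (Benveniste, Métivier, and Priouret 1990; Tsitsiklis and Van Roy 1997), or through rescaling and compactness (Liu, Chen, and Zhang 2025).[1] Those in the second family group the updates into *blocks* and apply a supermartingale convergence theorem (Bertsekas and Tsitsiklis 1996; Zhang 2025; Qian et al. 2026). The first family needs substantial machinery. The second is lighter, but assumes mixing that is uniform in the initial state, which is stronger than geometric ergodicity.

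In this paper we revisit the convergence theorem for TD-$Q(\lambda)$ with DEV (Melo 2011, Theorem 1). Its original proof, the only one we know of, belongs to the first family. It shows that the TD operator is a contraction, deduces that an o.d.e. is stable, and refers to the literature for the passage from the o.d.e. to the algorithm. Most of the difficulty lies in that last step. We give instead a complete argument whose only tools are the Markov property, the Cauchy–Schwarz inequality, and monotone and dominated convergence. Its ingredients have precedents, which we discuss in Section 5.

[1] Kara (2026) extends the Poisson-equation argument to non-Markov data. Tadić (2001) analyzes standard TD-learning on uncountable state spaces.

## 2 Background

Let $(\mathcal X,\mathcal A,\mathsf P,r,\gamma)$ be a Markov decision problem with compact state space $\mathcal X\subset\mathbb R^p$, finite action set $\mathcal A$, bounded reward $r$ and discount factor $0\le\gamma<1$. All functions are taken to be measurable. A fixed stationary policy $\pi$ generates state-action pairs $W_t=(X_t,A_t)$, and the states form a Markov chain with kernel $\mathsf P_\pi$.

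This chain is assumed *geometrically ergodic*, with invariant probability measure $\mu$ (Meyn and Tweedie 1993). Thus there are $\rho\in(0,1)$ and $c:\mathcal X\to[1,\infty)$ such that

$$\Big|(\mathsf P_\pi^n g)(x)-\int g\,d\mu\Big|\le c(x)\rho^n \tag{1}$$

for all $x\in\mathcal X$, $n\ge0$ and $g:\mathcal X\to[0,1]$. We require neither boundedness nor integrability of $c$.[2]

We write $\mathbb E$ for expectation when the chain starts at an arbitrary fixed state $x_0$, and $\mathbb E_\mu$ when $X_0\sim\mu$. We also set $\langle f,g\rangle_\pi=\mathbb E_\mu[f(W_0)g(W_0)]$.

[2] Compactness of $\mathcal X$ does not make $c$ bounded, since any countable chain can be placed on $\{0,1,\frac12,\frac13,\dots\}$. Measurability of $c$ is no restriction, since total variation distance is a supremum over a countable generating algebra.

### TD-Learning with DEV

Given bounded features $\phi:\mathcal X\times\mathcal A\to\mathbb R^N$, let $\hat{\mathsf Q}(\theta)=\phi^\top\theta$ and

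$$\psi(x,a)=\phi(x,a)-\sum_{a'}\pi(x,a')\phi(x,a').$$

We denote by $\phi_t,\psi_t,r_t$ the values of $\phi,\psi,r$ at $W_t$. Fix $\lambda\in[0,1]$, and put $\beta=\gamma\lambda$ and $d_t=\phi_t-\gamma\phi_{t+1}$. The algorithm is

$$\theta_{t+1}=\theta_t+\alpha_t z_t\,(r_t-d_t^\top\theta_t),\qquad z_{t+1}=\beta z_t+\psi_{t+1}. \tag{2}$$

As usual, the step-sizes $\alpha_t$ are nonnegative and fixed in advance.[3] The limit is described by the operator

$$(\mathbf H^{(\lambda)}g)(w)=g(w)+\mathbb E\Big[\sum_{k\ge0}\beta^k\big(r_k+\gamma g(W_{k+1})-g(W_k)\big)\,\Big|\,W_0=w\Big],$$

in which the trajectory is started from the pair $w$.

[3] The theorem fails if $\alpha_t$ may depend on the current action. Take one state, two equally likely actions with $\phi=\pm1$, $r\equiv1$ and $\gamma=0$. The asserted limit is $0$, but the steps $\alpha_t=\mathbb 1\{\phi_t=1\}/(t+1)$ drive $\theta_t$ to $1$.

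## 3 TD-Learning in Blocks

In this section we define the blocks and then state the theorem.

### Blocks of Equal Total Step-Size

Suppose that $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, and fix $h>0$. Let $t_j$ be the least $n\ge 0$ with $\sum_{t<n}\alpha_t\ge jh$. The $j$th *block sum* of a sequence $\{Y_t\}$ is

$$S_j(Y_t)=\sum_{t_j\le t<t_{j+1}}\alpha_tY_t .$$

The times $t_j$ are deterministic and tend to infinity. For $j\ge1$, the level $jh$ is overshot by at most $\alpha_{t_j-1}$, which tends to $0$. Hence

$$S_j(1)\to h. \tag{3}$$

We will see that a late block of updates acts, up to an error of order $h^2$, as one step of size $h$ of a fixed linear iteration.

### The Convergence Theorem

Define

$$\Gamma_\pi=\mathbb E_\mu[\psi_0\phi_0^\top],\qquad \Sigma_\pi=\mathbb E_\mu[\phi_0\phi_0^\top],\qquad \bar\gamma=\frac{(1-\lambda)\gamma}{1-\lambda\gamma}=\frac{\gamma-\beta}{1-\beta}.$$

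Inequalities between matrices refer to their quadratic forms.

**Theorem 1** (Melo 2011). *In the setting of Section 2, assume that $\Gamma_\pi>\bar\gamma^2\Sigma_\pi$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then the equation*

$$\theta^*=\Gamma_\pi^{-1}\langle\psi,\mathbf H^{(\lambda)}\hat{\mathsf Q}(\theta^*)\rangle_\pi \tag{4}$$

*has exactly one solution, and the iterates (2) converge to it w.p.1 for every choice of $x_0$, $\theta_0$ and $z_0$.*

*Proof.* We describe the three steps here and carry them out in full in Appendix A. Write (2) as

$$\theta_{t+1}=\theta_t+\alpha_t(b_t-M_t\theta_t),\qquad M_t=z_td_t^\top,\quad b_t=z_tr_t,$$

and define

$$M=\sum_{k\ge0}\beta^k\,\mathbb E_\mu[\psi_0d_k^\top],\qquad b=\sum_{k\ge0}\beta^k\,\mathbb E_\mu[\psi_0r_k]. \tag{5}$$

First, $M>0$ and (4) is the equation $M\theta^*=b$. Second, $S_j(M_t)\to hM$ and $S_j(b_t)\to hb$ w.p.1. Third, these limits force $\limsup_t\|\theta_t-\theta^*\|=O(h)$. The iterates do not depend on $h$, so they converge to $\theta^*$. □

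Two features keep the argument short. The first is that we never take an expectation involving $\theta_t$. Probability is applied only to the coefficients $M_t$ and $b_t$. Since these are bounded, we need to average them only over whole blocks, so no maximal inequality is required. The second is that the final recursion gives boundedness and convergence of the iterates together, so there is no separate stability proof.

## 4 Applications of the Argument

We note two familiar results that come with the proof.

### Standard TD-$Q(\lambda)$

Apart from boundedness, the only property of $\psi$ that we use is the identity $\Gamma_\pi=\mathbb E_\mu[\psi_0\psi_0^\top]$. It also holds when $\psi$ is replaced by $\phi$, in which case $\Gamma_\pi=\Sigma_\pi$. Since $\bar\gamma<1$, the same proof shows that standard TD-$Q(\lambda)$ converges w.p.1 whenever $\Sigma_\pi>0$.

### The Advantage Function

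For $\lambda=1$ the first series in (5) telescopes, giving $M=\Gamma_\pi$. The second gives $b=\langle\psi,\mathsf Q^\pi\rangle_\pi$, where $\mathsf Q^\pi$ is the action-value function. As $\psi$ is orthogonal to every bounded function of the state, we may replace $\mathsf Q^\pi$ by the advantage function $\mathsf A^\pi=\mathsf Q^\pi-\mathsf V^\pi$. Thus $M\theta^*=b$ is the system of normal equations for projecting $\mathsf A^\pi$ onto the span of the components of $\psi$. This is Proposition 2 of Melo (2011).

## 5 Discussion

We have proved the convergence of TD-$Q(\lambda)$ with DEV directly from the definition of geometric ergodicity. The theorem is Melo's. So is the Cauchy–Schwarz estimate in Lemma 2, which adapts one of Tsitsiklis and Van Roy (1997). We apply it directly to the series (5), which makes the contraction lemma for $\mathbf H^{(\lambda)}$ unnecessary.

The closest earlier proof is that of Proposition 4.8 of Bertsekas and Tsitsiklis (1996), from which we take the blocks of fixed total step-size. It relies on uniform mixing and supermartingale convergence. So do the variants with shrinking blocks (Zhang 2025; Qian et al. 2026), which also prescribe the form of the step-sizes. Our proof needs neither ingredient.

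Separating a noise condition from a deterministic convergence argument goes back at least to Kushner and Clark (1978); see also Kulkarni and Horn (1996). Kouritzin (1996) and Kouritzin and Sadeghi (2015) treat linear recursions in this way, for symmetric coefficient matrices and polynomial step-sizes. Our last step is a version of their pathwise argument, much shortened because our coefficients are bounded.

The variance computation in Lemma 3 follows Rajchman's proof of the strong law of large numbers (Chung 1974, Theorem 5.1.2). Truncating nonnegative summands is also classical (see, e.g., Etemadi 1981). What we add is the combination of these ideas, and in particular the choice to truncate according to the *ergodicity constant of the following state*. This takes the place of the drift conditions and moment bounds usually used to handle an unbounded $c$. We have not seen it used in this context.

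The method has limits. It gives no rate of convergence, and it relies on the bounded features and rewards assumed in Theorem 1. The o.d.e. results cited in Section 1 also apply to nonlinear recursions and to unbounded noise.

## A Proofs

### The Mean Update

**Lemma 2.** *If $\Gamma_\pi>\bar\gamma^2\Sigma_\pi$, then $\theta^\top M\theta>0$ for all $\theta\ne0$, and $\theta^*=M^{-1}b$ is the unique solution of (4).*

*Proof.* The vector $\psi_0$ has mean zero given $X_0$, while $\phi_0-\psi_0$ is a function of $X_0$. Hence $\Gamma_\pi=\mathbb E_\mu[\psi_0\psi_0^\top]$. Collecting the terms of (5) that contain each $\phi_k$ gives

$$M=\Gamma_\pi-(\gamma-\beta)\sum_{k\ge0}\beta^k\,\mathbb E_\mu[\psi_0\phi_{k+1}^\top].$$

By Cauchy–Schwarz, stationarity and the hypothesis, every $\theta\neq0$ satisfies

$$\theta^\top M\theta\ \ge\ \theta^\top\Gamma_\pi\theta-\bar\gamma\sqrt{(\theta^\top\Gamma_\pi\theta)(\theta^\top\Sigma_\pi\theta)}\ >\ 0 .$$

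So $M$ is invertible, as is $\Gamma_\pi$ by hypothesis. The definition of $\mathbf H^{(\lambda)}$ gives $\langle\psi,\mathbf H^{(\lambda)}\hat{\mathsf Q}(\theta)\rangle_\pi=\Gamma_\pi\theta+b-M\theta$. Therefore (4) is equivalent to $M\theta^*=b$. □

### Averaging over Blocks

**Lemma 3.** *Fix $h>0$, an integer $k\ge0$ and a bounded real function $f$. Let $Y_t=f(W_{t-k},\dots,W_{t+1})$ for $t\ge k$. Then $S_j(Y_t)\to h\,\mathbb E_\mu[Y_k]$ w.p.1.*

*Proof.* We discard the finitely many blocks with $t_j<k$. By (3) and linearity, we may assume that $0\le f\le1$. Fix an integer $m\ge1$ and let

$$U_t=Y_t\,\mathbb 1\{c(X_{t+2})\le m\},\qquad u=\mathbb E_\mu[U_k].$$

Let $\mathcal F_n=\sigma(W_0,\dots,W_{n-1},X_n)$. By the Markov property, $\mathbb E[U_t\mid\mathcal F_{t-k}]=g(X_{t-k})$ for a function $g:\mathcal X\to[0,1]$ with $\int g\,d\mu=u$. Hence (1) gives

$$\big|\mathbb E[U_t-u\mid\mathcal F_n]\big|\le c(X_n)\,\rho^{\,t-k-n} \tag{6}$$

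for $n\le t-k$. The bound also holds for larger $n$, because its right side is then at least $1$.

Let $k\le s\le t$. The variable $U_s$ is $\mathcal F_{s+2}$-measurable, and $0\le U_s\,c(X_{s+2})\le m$. Using (6) with $n=s+2$ and with $n=0$, we obtain

$$\begin{aligned}\big|\mathbb E[(U_s-u)(U_t-u)]\big|&\le\big|\mathbb E[U_s(U_t-u)]\big|+\big|\mathbb E[U_t-u]\big|\\&\le m\rho^{\,t-k-s-2}+c(x_0)\rho^{\,t-k}\ \le\ C\rho^{\,t-s},\end{aligned}$$

where $C=m\rho^{-k-2}+c(x_0)$. Since the blocks are disjoint and $2\alpha_s\alpha_t\le\alpha_s^2+\alpha_t^2$,

$$\mathbb E\sum_j\big(S_j(U_t-u)\big)^2\le C\sum_{s,t}\alpha_s\alpha_t\,\rho^{|t-s|}\le\frac{2C}{1-\rho}\sum_t\alpha_t^2<\infty .$$

The series on the left is therefore finite w.p.1, so its terms tend to $0$. By (3), $S_j(U_t)\to hu$ w.p.1.

Now $Y_t\ge U_t$, and $u\uparrow\mathbb E_\mu[Y_k]$ as $m\to\infty$ because $c$ is finite. It follows that

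$$\liminf_jS_j(Y_t)\ge h\,\mathbb E_\mu[Y_k]\qquad\text{w.p.1.}$$

The same inequality for $1-f$, together with (3), gives the matching bound on the upper limit. □

### Convergence of the Iterates (Theorem 1)

Solving the recursion for the eligibility vector gives

$$z_t=\beta^tz_0+\sum_{0\le k<t}\beta^k\psi_{t-k}.$$

So $M_t$ and $b_t$ are uniformly bounded, and

$$S_j(M_t)=S_j(\beta^tz_0d_t^\top)+\sum_{k\ge0}\beta^k\,S_j\big(\mathbb 1\{t>k\}\,\psi_{t-k}d_t^\top\big).$$

The first term tends to $0$. The block sums in the series are bounded uniformly in $j$ and $k$. By Lemma 3, applied to each entry, the $k$th of them tends to $h\,\mathbb E_\mu[\psi_0d_k^\top]$ w.p.1. The same holds with $r_t$ in place of $d_t^\top$. Dominated convergence in $k$ now shows that, for each $h>0$,

$$S_j(M_t)\to hM\quad\text{and}\quad S_j(b_t)\to hb\qquad\text{w.p.1.} \tag{7}$$

The rest of the proof is deterministic. With $e_t=\theta_t-\theta^*$ and $\xi_t=b_t-M_t\theta^*$, the algorithm reads

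$$e_{t+1}=e_t+\alpha_t(\xi_t-M_te_t). \tag{8}$$

We use Euclidean and operator norms. Let $L$ be a constant bounding $\|M\|$ and all $\|M_t\|$ and $\|\xi_t\|$. Let $\kappa=\min_{\|\theta\|=1}\theta^\top M\theta$, so that $0<\kappa\le L$ by Lemma 2. Take $0<h\le\kappa/(36L^2)$. Then $hL\le1/36$ and

$$\|I-hM\|^2\le1-2\kappa h+h^2L^2\le(1-\kappa h/2)^2 .$$

Fix a trajectory on which (7) holds. On it $S_j(\xi_t)\to h(b-M\theta^*)=0$. Define

$$E_j=\|e_{t_j}\|,\qquad D_j=\max_{t_j\le t\le t_{j+1}}\|e_t-e_{t_j}\| .$$

For large $j$ we have $S_j(1)\le2h$, so (8) gives $D_j\le2hL(1+E_j+D_j)$. Therefore

$$D_j\le4hL(1+E_j). \tag{9}$$

Summing (8) over the $j$th block,

$$e_{t_{j+1}}=(I-hM)e_{t_j}+\Big[\big(hM-S_j(M_t)\big)e_{t_j}+S_j(\xi_t)\Big]-S_j\big(M_t(e_t-e_{t_j})\big).$$

For large $j$, the bracket has norm at most $h^2L^2(1+E_j)$ by (7). The last term has norm at most $2hLD_j\le8h^2L^2(1+E_j)$ by (9). Since $9h^2L^2\le\kappa h/4$, we get

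$$E_{j+1}\le(1-\kappa h/2)E_j+9h^2L^2(1+E_j)\le(1-\kappa h/4)E_j+9h^2L^2 .$$

Iterating gives $\limsup_jE_j\le36hL^2/\kappa\le1$. Using (9) once more,

$$\limsup_t\|\theta_t-\theta^*\|\le\limsup_j\,(E_j+D_j)\le\Big(\frac{36L^2}{\kappa}+8L\Big)h .$$

This holds w.p.1 for each small $h$, and neither $L$ nor $\kappa$ depends on $h$. Letting $h\to0$ along a sequence shows that $\theta_t\to\theta^*$ w.p.1. □
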